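\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tq}{\tilde q}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Robust $\Lambda$-quantiles for general $\Lambda$:\\ random thresholds and sharp bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the worst-case and best-case values of the four $\Lambda$-quantiles over an uncertainty set. Han and Liu expressed these eight values through extremal distributions. Four of their formulas require a decreasing $\Lambda$, and they can fail otherwise, even under mean-variance uncertainty. We show that the formulas are restored for convex uncertainty sets when the extremal distributions are evaluated at random thresholds. This determines the four missing values for every right-continuous $\Lambda$ and every weakly compact convex set, and a form of convexity is necessary. We also find the best bounds on the worst-case first crossing that the ordinary extremal distribution can give. For convex sets, its error is at most a logarithmic factor in the tail level, with an optimal constant. Under moment and Wasserstein constraints, all eight values become explicit for every $\Lambda$ bounded away from $0$ and $1$. For risk aggregation, we obtain an explicit estimate whose error, for uniformly bounded risks, does not grow with their number.

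\medskip
\noindent\textbf{Key-words}: $\Lambda$-quantiles; Model uncertainty; Extremal distributions; Minimax theorem; Wasserstein distance; Risk aggregation.
\end{abstract}

\section{Introduction}\label{sec:1}

When a loss distribution is only known to lie in a set $\M$, a risk measure is usually reported through its largest and smallest values on $\M$. For quantiles, these values are available under moment constraints (\cite{GOO03}), on Wasserstein balls (\cite{LMWW22}), and for many sums with given marginals (\cite{BLLW20}). In each case, the problem amounts to inverting one of the \emph{extremal distributions}
$$F_\M^-(x)=\inf_{F\in\M}F(x),\qquad F_\M^+(x)=\sup_{F\in\M}F(x).$$

The $\Lambda$-quantiles of \cite{FMP14} let the probability level depend on the size of the loss through a function $\Lambda$. A distribution function may cross $\Lambda$ several times. Following \cite{BP22}, there are two versions $q_\Lambda^\pm$ of the first crossing and two versions $\tq_\Lambda^\pm$ of the last one, and hence eight robust values. Theorem 1 of \cite{HL26} gives conditions for
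\begin{equation}\label{eq:HL}
\sup_{F\in\M}\rho(F)=\rho(F_\M^-),\qquad \inf_{F\in\M}\rho(F)=\rho(F_\M^+).
\end{equation}
The identities for $\sup\tq_\Lambda^-$ and $\inf q_\Lambda^+$ always hold. Those for $\sup\tq^+_\Lambda$ and $\inf q_\Lambda^-$ hold if the extremal distribution is attained at each point. The remaining four values,
\begin{equation}\label{eq:four}
\sup_{F\in\M}q_\Lambda^-(F),\qquad \sup_{F\in\M}q_\Lambda^+(F),\qquad \inf_{F\in\M}\tq_\Lambda^-(F),\qquad \inf_{F\in\M}\tq_\Lambda^+(F),
\end{equation}
are covered only for decreasing $\Lambda$. For other $\Lambda$, that paper gives a counterexample to \eqref{eq:HL} and reports one-sided bounds. The difficulty is that a single member of $\M$ must stay on one side of $\Lambda$ along a whole half-line, whereas $F_\M^\pm$ may use a different member at each point.

The same restriction appears in later work. \cite{LS25} extend \eqref{eq:HL} to families of capacities when $\Lambda$ is decreasing in our convention, and show that their result fails in the increasing case. \cite{CMWW25} characterize $\Lambda$-quantiles with decreasing $\Lambda$ through the two identities in \eqref{eq:HL} for pairs of distributions. \cite{BL26} develop the theory of non-monotone $\Lambda$, with aggregation over $\Lambda$ in place of aggregation over models. To our knowledge, the values \eqref{eq:four} have not been determined for increasing $\Lambda$, even when only the mean and variance are given. This paper treats them without any monotonicity of $\Lambda$.

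Section \ref{sec:2} extends $\Lambda$-quantiles from fixed thresholds to random ones. In Section \ref{sec:3}, Theorem \ref{th:main} determines all four values in \eqref{eq:four} for right-continuous $\Lambda$ and weakly compact convex $\M$. For example,
$$\max_{F\in\M}q_\Lambda^+(F)=\inf\Big\{\operatorname{ess\,sup}T:\ \inf_{F\in\M}\E[F(T)]>\E[\Lambda(T)]\Big\},$$
where $T$ ranges over random variables. Constant $T$ gives back the right-hand side of \eqref{eq:HL}. Two further parts of the theorem need neither compactness nor attainability. Theorem \ref{th:range} then gives the best bounds on $\sup q_\Lambda^\pm$ in terms of $F_\M^-$ alone, both for arbitrary and for convex $\M$. If $\alpha\le\Lambda\le\beta$, $\M$ is convex and $F_\M^-$ is continuous, the first formula in \eqref{eq:HL} is correct for $q_\Lambda^\pm$ up to the factor $1+\log\frac{1-\alpha}{1-\beta}$ in the tail level $1-\Lambda$.

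Section \ref{sec:4} returns to the three uncertainty sets of \cite{HL26}. The moment and Wasserstein problems are solved explicitly, with no regularity assumed of $\Lambda$. For marginal constraints, we give a two-sided estimate for general $\Lambda$, and an exact criterion where $\Lambda$ is convex. Section \ref{sec:5} concludes.

Several tools come from earlier work. The description of $q_\Lambda^+$ by stochastic dominance, and its dual representation at a single distribution, are due to \cite{FMP14}. Dualizing a dominance constraint is a standard device in stochastic programming; see \cite{DR03}. Our estimate for risk aggregation builds on ideas of \cite{MW15} and \cite{EWW15}.

\section{Notation and preliminaries}\label{sec:2}

Distributions are identified with their right-continuous distribution functions, and $F^{-1}$ is the left quantile function of $F$. Uncertainty sets are nonempty. Their convexity refers to mixtures, and their compactness to weak convergence. Monotonicity is meant in the non-strict sense. We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$, and set $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. Since we shall perturb $\Lambda$, we allow it to be any bounded real function.

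\begin{definition}[\cite{BP22}]
For an increasing $f:\R\to[0,1]$, let
\begin{align*}
q_\Lambda^-(f)&=\inf\{x:f(x)\ge\Lambda(x)\},& q_\Lambda^+(f)&=\inf\{x:f(x)>\Lambda(x)\},\\
\tq_\Lambda^-(f)&=\sup\{x:f(x)<\Lambda(x)\},& \tq_\Lambda^+(f)&=\sup\{x:f(x)\le\Lambda(x)\}.
\end{align*}
\end{definition}

Thus $q_\Lambda^-(f)\ge z$ means that $f<\Lambda$ on $(-\infty,z)$, and $q_\Lambda^+(f)\ge z$ means that $f\le\Lambda$ there. With $g^*(x)=1-g(-x)$, we have
\begin{equation}\label{eq:reflect}
\tq_\Lambda^-(f)=-q^+_{\Lambda^*}(f^*),\qquad \tq_\Lambda^+(f)=-q^-_{\Lambda^*}(f^*).
\end{equation}
If $X\sim F$, then $F^*$ is the \emph{left}-continuous distribution function of $-X$. For this reason we apply \eqref{eq:reflect} only to arguments that also cover left-continuous versions.

Let $\mu$ denote a Borel probability measure on $\R$, and let $\ell(\mu)$ and $r(\mu)$ be the infimum and supremum of its support. For a bounded Borel function $g$, write $g(\mu)=\int g\dd\mu$. We extend the extremal distributions by
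$$\Phi_\M^-(\mu)=\inf_{F\in\M}F(\mu),\qquad \Phi_\M^+(\mu)=\sup_{F\in\M}F(\mu).$$
These are the extreme values of $\p(X\le T)$, where the threshold $T\sim\mu$ is independent of $X\sim F$. They are robust expectations of a monotone function of $X$, and they do not depend on $\Lambda$.

\begin{definition}
For a bounded Borel $\Lambda$ and $\Phi\in\{\Phi_\M^-,\Phi_\M^+\}$, let
\begin{align*}
q_\Lambda^-[\Phi]&=\inf\{r(\mu):\Phi(\mu)\ge\Lambda(\mu)\},& q_\Lambda^+[\Phi]&=\inf\{r(\mu):\Phi(\mu)>\Lambda(\mu)\},\\
\tq_\Lambda^-[\Phi]&=\sup\{\ell(\mu):\Phi(\mu)<\Lambda(\mu)\},& \tq_\Lambda^+[\Phi]&=\sup\{\ell(\mu):\Phi(\mu)\le\Lambda(\mu)\}.
\end{align*}
\end{definition}

Restricting $\mu$ to point masses gives the $\Lambda$-quantiles of $F_\M^\pm$.

\begin{lemma}\label{lem:minimax}
\begin{enumerate}
\item[(i)] Let $\mathcal C$ be a nonempty convex set of bounded upper semicontinuous functions on a compact metric space $K$. If $\max_K g\ge0$ for every $g\in\mathcal C$, then some probability measure $\mu$ on $K$ satisfies $\int g\dd\mu\ge0$ for every $g\in\mathcal C$.
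\item[(ii)] Let $\M$ be convex, $S\subset\R$ finite and $\delta>0$. If $\Phi_\M^-(\mu)\le\Lambda(\mu)$ for all $\mu$ supported in $S$, then some $F\in\M$ satisfies $F<\Lambda+\delta$ on $S$. If $\Phi_\M^+(\mu)\ge\Lambda(\mu)$ for all such $\mu$, then some $F\in\M$ satisfies $F>\Lambda-\delta$ on $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
The probability measures on $K$ form a compact convex set. The integral $\int g\dd\mu$ is affine in each argument and upper semicontinuous in $\mu$. Under these conditions, the minimax theorem of \cite{F53} gives $\max_\mu\inf_g\int g\dd\mu=\inf_g\max_\mu\int g\dd\mu$, which proves (i). If a conclusion in (ii) failed, then (i) with $K=S$, applied to the functions $F-\Lambda-\delta$ or $\Lambda-F-\delta$, would contradict its hypothesis.
\end{proof}

For the explicit results we use the condition
\begin{equation}\label{eq:A}
0<\alpha\le\Lambda(x)\le\beta<1\quad\text{for all }x\in\R,\tag{A}
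\end{equation}
which does not include measurability. For $z\in\R$, $t>0$ and $\eta\in(0,1)$, put
$$b_z(t)=\sup\{x<z:\Lambda(x)<t\},\qquad b_z^\eta(t)=\eta+b_z\Big(\frac{t}{1-\eta}\Big).$$
The function $b_z(t)$ increases in both $z$ and $t$. It equals $-\infty$ for $t\le\alpha$ and $z$ for $t>\beta$. As $\eta\downarrow0$, we have $b_z^\eta(t)\downarrow b_z(t+)$, which equals $b_z(t)$ almost everywhere. The mirror image of $b_z$ is
$$\tilde b_z(t)=\inf\{x>z:\Lambda(x)>t\},\qquad t\in(0,1).$$
Indeed, $-\tilde b_z(t)$ is the value $b_{-z}(1-t)$ computed from $\Lambda^*$.

\begin{lemma}\label{lem:bench}
Assume \eqref{eq:A}. Let $F$ be a distribution, and let $f$ be $F$ or its left-continuous version.
\begin{enumerate}
\item[(i)] If $q_\Lambda^+(f)\ge z$, then $F^{-1}\ge b_z$ on $(0,1)$.
\item[(ii)] If $F^{-1}\ge b_z^\eta$ almost everywhere on $(0,1)$ for some $\eta$, then $q_\Lambda^-(f)\ge z$.
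\end{enumerate}
\end{lemma}
\begin{proof}
In (i), if $x<z$ and $\Lambda(x)<t$, then $F(x-)<t$, so $F^{-1}(t)\ge x$. In (ii), fix $x<z$. For $t>(1-\eta)\Lambda(x)$ we have $b_z^\eta(t)>x$. Hence $f(x)\le F(x)\le(1-\eta)\Lambda(x)<\Lambda(x)$.
\end{proof}

\section{Robust $\Lambda$-quantiles}\label{sec:3}

We begin with the main result. For $x\in\R$ and $\delta>0$, let $e_{x,\delta}=\delta\id_{[x,x+\delta)}$.

\begin{theorem}\label{th:main}
Let $\M$ be a convex set of distributions and let $\Lambda$ be bounded.
\begin{enumerate}
\item[(i)] If $\M$ is compact and $\Lambda$ is right-continuous, then
$$\max_{F\in\M}q_\Lambda^+(F)=q_\Lambda^+[\Phi_\M^-],\qquad \min_{F\in\M}\tq_\Lambda^-(F)=\tq_\Lambda^-[\Phi_\M^+].$$
\item[(ii)] Under the same assumptions,
$$\sup_{F\in\M}q_\Lambda^-(F)=\inf_{x\in\R}\sup_{\delta>0}q^+_{\Lambda-e_{x,\delta}}[\Phi_\M^-],\qquad
\inf_{F\in\M}\tq_\Lambda^+(F)=\sup_{x\in\R}\inf_{\delta>0}\tq^-_{\Lambda+e_{x,\delta}}[\Phi_\M^+].$$
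\item[(iii)] If $\Lambda$ is lower semicontinuous and $\inf\Lambda>0$, then, with no further assumption on $\M$,
$$\sup_{F\in\M}q_\Lambda^-(F)=q_\Lambda^-[\Phi_\M^-].$$
\item[(iv)] If $\Lambda$ is continuous, then, with no further assumption on $\M$, all eight identities
$$\sup_{F\in\M}\rho(F)=\rho[\Phi_\M^-],\qquad\inf_{F\in\M}\rho(F)=\rho[\Phi_\M^+],\qquad \rho\in\{q^\pm_{\Lambda+c},\tq^\pm_{\Lambda+c}\},$$
hold for all but countably many $c\in\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\Phi_\M^-(\mu)\ge\Lambda(\mu)$, then each $F\in\M$ satisfies $F(x)\ge\Lambda(x)$ at some point $x$ of the support of $\mu$, and so $q_\Lambda^-(F)\le r(\mu)$. The same reasoning applies to strict and to reversed inequalities. Therefore
\begin{equation}\label{eq:weak}
\sup_{F\in\M}q_\Lambda^\pm(F)\le q_\Lambda^\pm[\Phi_\M^-],\qquad \inf_{F\in\M}\tq_\Lambda^\pm(F)\ge\tq_\Lambda^\pm[\Phi_\M^+].
\end{equation}

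Case (i). Let $z=q_\Lambda^+[\Phi_\M^-]$. The sets
$$\{F\in\M:F(x-)\le\Lambda(x)+\delta\},\qquad x<z,\ \delta>0,$$
are closed by the portmanteau theorem. Every $\mu$ with finite support in $(-\infty,z)$ satisfies $\Phi_\M^-(\mu)\le\Lambda(\mu)$. By Lemma \ref{lem:minimax}(ii), any finitely many of these sets intersect, so compactness gives an $F$ in all of them. For $x<z$, the right-continuity of $\Lambda$ yields $F(x)=\lim_{y\downarrow x}F(y-)\le\Lambda(x)$. Thus $q_\Lambda^+(F)\ge z$, and \eqref{eq:weak} gives the first identity.

For the second, let $z=\tq_\Lambda^-[\Phi_\M^+]$ and use the closed sets $\{F\in\M:F(x)\ge\Lambda(x)-\delta\}$ with $x>z$ and $\delta>0$. They have a common element $F$ for the same reason, and $\tq_\Lambda^-(F)\le z$.

Case (ii). Let $F\in\M$ and $z<q_\Lambda^-(F)$, so that $F<\Lambda$ on $(-\infty,z]$. For each $x\in\R$, right-continuity gives $\delta>0$ with $F\le\Lambda-e_{x,\delta}$ on $(-\infty,z]$. By \eqref{eq:weak}, the right-hand side of the first identity is at least $z$.

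Conversely, let $z$ be smaller than that right-hand side. By (i), for each $x<z$ there are $\delta_x>0$ and $F_x\in\M$ such that
$$F_x\le\Lambda-e_{x,\delta_x}\quad\text{on }(-\infty,z).$$
Countably many of the intervals $[x,x+\delta_x)$ cover $(-\infty,z)$. To see this, note that the union of the open intervals $(x,x+\delta_x)$ is the union of countably many of them. It misses only countably many points of $(-\infty,z)$, because the intervals attached to distinct missed points are disjoint. Let $F$ be a mixture, with positive weights, of the $F_x$ belonging to such a countable cover. Since $\M$ is closed and convex, $F\in\M$. At each point of $(-\infty,z)$, all components are at most $\Lambda$ and one is strictly smaller. Hence $q_\Lambda^-(F)\ge z$.

We turn to the second identity. If $F\in\M$ and $z>\tq_\Lambda^+(F)$, then $F>\Lambda$ on $[z,\infty)$. For each $x$ and small $\delta$, we get $F\ge\Lambda+e_{x,\delta}$ on $[z,\infty)$, so the right-hand side is at most $z$. If $z$ exceeds the right-hand side, then (i) provides, for each $x>z$, some $\delta_x>0$ and $F_x\in\M$ with $F_x\ge\Lambda+e_{x,\delta_x}$ on $(z,\infty)$. A countable mixture $F$ as above satisfies $F>\Lambda$ on $(z,\infty)$, and so $\tq_\Lambda^+(F)\le z$.

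Case (iii). Let $z>\sup_{F\in\M}q_\Lambda^-(F)$ and $K=[-\infty,z]$. For $F\in\M$, define $g_F=F-\Lambda$ on $(-\infty,z]$ and $g_F(-\infty)=-\inf\Lambda<0$. These functions form a convex set. They are upper semicontinuous on $K$, and $\max_Kg_F\ge0$. Lemma \ref{lem:minimax}(i) gives $\mu$ with $\int g_F\dd\mu\ge0$ for all $F$. As $g_F(-\infty)<0$, we have $\mu(\R)>0$, and the inequalities persist when $\mu$ is conditioned on $\R$. Thus $q_\Lambda^-[\Phi_\M^-]\le z$, and \eqref{eq:weak} completes the argument.

Case (iv). We first show that, for $\delta>0$,
\begin{equation}\label{eq:shift}
q^+_{\Lambda-2\delta}[\Phi_\M^-]\le\sup_{F\in\M}q_\Lambda^-(F).
\end{equation}
Take $z$ below the left-hand side. Let $S$ consist of the maxima of the nonempty closed sets $\{x\le z:\Lambda(x)\le j\delta\}$, $j\in\mathbb Z$. It is finite because $\Lambda$ is bounded. Lemma \ref{lem:minimax}(ii) gives $F\in\M$ with $F<\Lambda-\delta$ on $S$. For every $x\le z$, there is $s\in S$ with $s\ge x$ and $\Lambda(s)\le\Lambda(x)+\delta$. Hence $F(x)\le F(s)<\Lambda(x)$, which proves \eqref{eq:shift}.

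Let $g(c)=q^+_{\Lambda+c}[\Phi_\M^-]$. By \eqref{eq:weak} and \eqref{eq:shift}, the four numbers $\sup_Fq^\pm_{\Lambda+c}(F)$ and $q^\pm_{\Lambda+c}[\Phi_\M^-]$ lie in $[g(c-),g(c)]$.

Next, let $\tilde g(c)=\tq^-_{\Lambda+c}[\Phi_\M^-]$. If $\Phi_\M^-(\mu)<\Lambda(\mu)+c$, then $F(x)<\Lambda(x)+c$ for some $F\in\M$ and $x\ge\ell(\mu)$. Point masses give the converse, so $\tilde g(c)=\sup_F\tq^-_{\Lambda+c}(F)$. The inequalities $\tq^-_{\Lambda+c}\le\tq^+_{\Lambda+c}\le\tq^-_{\Lambda+c+\delta}$ hold both for distributions and for $\Phi_\M^-$. Therefore $\sup_F\tq^+_{\Lambda+c}(F)$ and $\tq^+_{\Lambda+c}[\Phi_\M^-]$ lie in $[\tilde g(c),\tilde g(c+)]$.

The functions $g,\tilde g:\R\to[-\infty,\infty]$ are increasing, so they have countably many discontinuities. This proves the four identities for suprema. The members of $\M$ were only required to be increasing, so \eqref{eq:reflect} gives the four identities for infima.
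\end{proof}

If $\Lambda$ is decreasing, then $F-\Lambda$ is increasing, and each $\mu$ may be replaced by the point mass at $r(\mu)$ or $\ell(\mu)$. In that case $\rho[\Phi_\M^\pm]=\rho(F_\M^\pm)$, and the formulas take the form \eqref{eq:HL}. Exceptional values of $c$ do occur in (iv): take $\Lambda\equiv1/2$ and the convex hull of the set in Example 3 of \cite{HL26}. The next example shows that semicontinuity is needed in (iii), and hence that (ii) cannot be replaced by the simpler formula of (iii).

\begin{example}
Let $\Lambda=\frac14\id_{(-\infty,0)}+\frac12\id_{[0,\infty)}$, and let $\M$ be the segment joining
$$F_0(x)=\tfrac14e^x\id_{\{x<0\}}+\tfrac12\id_{\{0\le x<2\}}+\id_{\{x\ge2\}}\quad\text{and}\quad F_1(x)=\tfrac13\id_{\{-1\le x<2\}}+\id_{\{x\ge2\}}.$$
We have $q_\Lambda^-(F_0)=0$, and every other $F\in\M$ has $F(0-)>1/4$. Thus $\sup_Fq_\Lambda^-(F)=0$. If $r(\mu)<2$ and $F_0(\mu)\ge\Lambda(\mu)$, then $\mu$ is concentrated on $[0,2)$, where $F_1<\Lambda$. Hence $q_\Lambda^-[\Phi_\M^-]=2$.
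\end{example}

We can also say exactly which compact sets admit each type of formula. Let $\M^\downarrow$ be the set of distributions $G$ such that $G\ge F$ pointwise for some $F\in\M$.

\begin{proposition}\label{prop:converse}
Let $\M$ be compact, and let $\Lambda$ range over the increasing right-continuous functions from $\R$ to $[0,1]$.
\begin{enumerate}
\item[(i)] $\sup_{F\in\M}q_\Lambda^+(F)=q_\Lambda^+[\Phi_\M^-]$ for all such $\Lambda$ if and only if $\M^\downarrow$ is convex.
\item[(ii)] $\sup_{F\in\M}q_\Lambda^+(F)=q_\Lambda^+(F_\M^-)$ for all such $\Lambda$ if and only if $F_\M^-\in\M$.
\end{enumerate}
\end{proposition}
\begin{proof}
The sets $\M$ and $\M^\downarrow$ have the same $\Phi^-$. If $\M^\downarrow$ is convex, the first statement of Lemma \ref{lem:minimax}(ii) holds for $\M^\downarrow$, and therefore for $\M$. The proof of the first identity in Theorem \ref{th:main}(i) then applies. Sufficiency in (ii) follows from monotonicity.

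For necessity, observe that if $\sup_Fq_\Lambda^+(F)=\infty$, there are $F_k\in\M$ with $F_k\le\Lambda$ on $(-\infty,k)$. A weak limit point $F\in\M$ satisfies $F\le\Lambda$ at its continuity points, and everywhere by right-continuity. In (i), apply this to $\Lambda=wG_1+(1-w)G_2$ with $G_1,G_2\in\M$ and $w\in[0,1]$, for which $q_\Lambda^+[\Phi_\M^-]=\infty$. It follows that $\Lambda\in\M^\downarrow$, so $\M^\downarrow$ is convex. In (ii), apply it to $\Lambda=F_\M^-$.
\end{proof}

Thus \eqref{eq:HL} can hold for all $\Lambda$ only if a compact $\M$ has a stochastically largest element. Often $F_\M^-$ is nevertheless the only available information, and we now determine what it implies. Write $H=F_\M^-$. This function is increasing and right-continuous, with $H(-\infty)=0$. Define
$$\underline\Lambda(x)=\inf_{y\le x}\Lambda(y),\qquad J(z)=\int_0^1\frac{\id_{\{b_z(t)>-\infty\}}}{1-H(b_z(t))}\dd t,\qquad z_H=\sup\{z:J(z)<1\},$$
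where $1/0=\infty$. The function $J$ is increasing. For increasing $\Lambda$, it reads
$$J(z)=\int_{(-\infty,z)}\frac{\dd\Lambda(x)}{1-H(x)}+\frac{1-\Lambda(z-)}{1-H(z)}.$$

\begin{theorem}\label{th:range}
Assume \eqref{eq:A}. Let $\M$ be any set of distributions, $H=F_\M^-$ and $\rho\in\{q_\Lambda^-,q_\Lambda^+\}$.
\begin{enumerate}
\item[(i)] We have $q^-_{\underline\Lambda}(H)\le\sup_{F\in\M}\rho(F)\le\rho(H)$.
\item[(ii)] If $\M$ is convex, then $z_H\le\sup_{F\in\M}\rho(F)\le\rho(H)$.
\item[(iii)] The upper bound is attained by a convex set with extremal distribution $H$. If $H$ is strictly increasing on $\{0<H<1\}$, the lower bounds in (i) and (ii) are the infima of $\sup_{F\in\mathcal N}\rho(F)$ over all sets $\mathcal N$, respectively all convex sets $\mathcal N$, with $F_{\mathcal N}^-=H$.
\end{enumerate}
\end{theorem}
\begin{proof}
Case (i). The upper bound holds since $F\ge H$. If $z<q^-_{\underline\Lambda}(H)$, then some $F\in\M$ has $F(z)<\underline\Lambda(z)$, and so $F<\Lambda$ on $(-\infty,z]$.

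Case (ii). Suppose that $J(z)<1$. Then $H(z)<1$, because $b_z=z$ on $(\beta,1)$. On the set $I=\{t\in(0,1):b_z(t)>-\infty\}$, approximate $b_z$ from above by functions $s\le z$ with finitely many values. By the right-continuity of $H$ and dominated convergence, one of them satisfies $\int_I(1-H(s(t)))^{-1}\dd t<1$. Let it take the values $x_j$ on sets of measure $p_j$. Choose $F_j\in\M$ with $F_j(x_j)<1$ and
$$\theta:=\sum_j\frac{p_j}{1-F_j(x_j)}<1,\qquad\text{and set}\qquad F=\frac1\theta\sum_j\frac{p_j}{1-F_j(x_j)}F_j\in\M.$$
Fix $x<z$. Every $t\in(\Lambda(x),1)$ lies in $I$ and satisfies $s(t)\ge x$. Consequently,
$$1-F(x)\ge\frac1\theta\sum_{j:\,x_j\ge x}p_j\ge\frac{1-\Lambda(x)}{\theta}>1-\Lambda(x),$$
and $q_\Lambda^-(F)\ge z$.

Case (iii). The set of all distributions $F\ge H$ is convex and contains $H\vee\id_{[k,\infty)}$ for every $k$. It therefore has extremal distribution $H$ and worst-case value $\rho(H)$.

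For the lower bounds, let $\mathcal N_a=\{G_{x,a}:x\in\R\}$, where
$$G_{x,a}=H\vee\big(H(x)\id_{[a,\infty)}\big)\vee\id_{[x,\infty)}.$$
For $x>y$, we have $H(y)\le G_{x,a}(y)\le H(x)$. Hence $\mathcal N_a$ and its convex hull both have extremal distribution $H$.

Let $z>q^+_{\underline\Lambda}(H)$. As $H-\underline\Lambda$ is increasing, there is $a\le z$ with $\Lambda(a)<H(z)$. If $x\le z$, then $G_{x,a}(x)=1>\Lambda(x)$. If $x>z$, then $G_{x,a}(a)\ge H(z)>\Lambda(a)$. Thus $q_\Lambda^+\le z$ on $\mathcal N_a$. Moreover, $q^+_{\underline\Lambda}(H)=q^-_{\underline\Lambda}(H)$, since otherwise $H=\underline\Lambda\in(0,1)$ on an interval, contrary to strict monotonicity. So the lower bound in (i) is sharp.

Now let $z>z_H$, and take $y\in(z_H,z)$. Then $J(y)\ge1$, which forces $H(y)>0$, because $H(y)=0$ would give $J(y)\le1-\alpha$. If $J(z)<\infty$, then $H(y)<H(z)<1$, and comparing the integrands on $(\beta,1)$ gives $J(z)>J(y)$. In all cases, $J(z)>1$. By monotone convergence, there is $a$ such that the increasing function $\varphi=\id_{(a,\infty)}/(1-H)$ satisfies $\int_0^1\varphi(b_z(t))\dd t>1$. On $(a,\infty)$, the distribution $G_{x,a}$ has no mass except an atom of size $1-H(x)$ at $x$, when $x>a$. Therefore $\int\varphi\dd F\le1$ for every $F$ in the convex hull of $\mathcal N_a$. No such $F$ can satisfy $F^{-1}\ge b_z$, and Lemma \ref{lem:bench}(i) gives $q_\Lambda^+(F)<z$.
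\end{proof}

The bound in (ii) has a simple consequence in terms of tail levels. Its logarithm arises in the same way as the harmonic factor in the multiple testing inequality of \cite{H83}.

\begin{corollary}\label{cor:log}
Assume \eqref{eq:A}, and put $\kappa=1+\log\frac{1-\alpha}{1-\beta}$ and $\Lambda_\kappa=1-\kappa(1-\Lambda)$. If $\M$ is convex and $F_\M^-$ is continuous, then
$$q^-_{\Lambda_\kappa}(F_\M^-)\le\sup_{F\in\M}q_\Lambda^\pm(F)\le q_\Lambda^\pm(F_\M^-).$$
If $\alpha<\beta$ and $\kappa(1-\alpha)\le1$, no smaller constant can replace $\kappa$.
\end{corollary}
\begin{proof}
Let $z<q^-_{\Lambda_\kappa}(H)$, so that $1-H>\kappa(1-\Lambda)$ on $(-\infty,z]$. By continuity, $1-H(b_z(t))\ge\kappa(1-t)$ whenever $b_z(t)>-\infty$. Also, $1-H(z)>\kappa(1-\beta)$. Hence
$$J(z)<\frac1\kappa\Big(\int_\alpha^\beta\frac{\dd t}{1-t}+1\Big)=1,$$
and Theorem \ref{th:range}(ii) applies.

For optimality, let $0<\kappa_1<\kappa_2<\kappa$ and $H(x)=(1-e^{-x})_+$. Let $\Lambda$ be $1-(1-H)/\kappa_2$ truncated to $[\alpha,\beta]$, and define $z$ by $1-H(z)=\kappa_2(1-\beta)$. On $(-\infty,z]$, we have $1-H\ge\kappa_2(1-\Lambda)$, so $q^-_{\Lambda_{\kappa_1}}(H)>z$. Since $\kappa_2(1-\alpha)<1$, we also have $1-H(b_z(t))=\kappa_2(1-t)$ for $t\in(\alpha,\beta]$. Thus $J(z)=\kappa/\kappa_2>1$ and $z_H\le z$. By Theorem \ref{th:range}(iii), the lower bound with $\kappa_1$ fails for some convex set.
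\end{proof}

For instance, $\alpha=0.9$ and $\beta=0.999$ give $\kappa\approx5.6$, although the tail level varies by a factor of $100$.

\section{Specific uncertainty sets}\label{sec:4}

The three uncertainty sets below are convex and compact; the compactness arguments are in Section 4 of \cite{HL26}. Theorem \ref{th:main} therefore applies to each of them. Their structure also allows more explicit answers. We assume \eqref{eq:A} throughout this section.

\subsection{Moment constraints}

For $p>1$, $m\in\R$ and $v>0$, let $\M_p(m,v)$ be the set of distributions with mean $m$ and $\|F^{-1}-m\|_p\le v$. The map $c\mapsto\int_0^1(b_z(t)\vee c)\dd t$ is an increasing homeomorphism of $\R$, and so is $c\mapsto\int_0^1(\tilde b_z(t)\wedge c)\dd t$. Let $c_z$ and $\tilde c_z$ be the points at which they equal $m$, and put
$$V(z)=\|(b_z\vee c_z)-m\|_p,\qquad \tilde V(z)=\|(\tilde b_z\wedge\tilde c_z)-m\|_p.$$
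For general $\Lambda$, Theorem 2 of \cite{HL26} gives $\sup\tq_\Lambda^-$ and $\inf q_\Lambda^\pm$. The next result gives the other five values.

\begin{theorem}\label{th:moment}
Let $\M=\M_p(m,v)$. Then
\begin{enumerate}
\item[(i)] $\sup_{F\in\M}q_\Lambda^-(F)=\sup_{F\in\M}q_\Lambda^+(F)=\sup\{z:V(z)\le v\}$;
\item[(ii)] $\inf_{F\in\M}\tq_\Lambda^-(F)=\inf_{F\in\M}\tq_\Lambda^+(F)=\inf\{z:\tilde V(z)\le v\}$;
\item[(iii)] $\sup_{F\in\M}\tq_\Lambda^+(F)=\tq_\Lambda^-(F_\M^-)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $Q_z=b_z\vee c_z$ and $\phi(y)=|y-m|^p$. If $Q\ge b_z$ has integral $m$, then
$$\phi(Q)-\phi(Q_z)\ge\phi'(Q_z)(Q-Q_z)\ge\phi'(c_z)(Q-Q_z).$$
The first inequality is strict where $Q\ne Q_z$. The second holds because $Q\ge Q_z$ wherever $Q_z>c_z$. Integrating, we obtain
\begin{equation}\label{eq:min}
\|Q-m\|_p\ge V(z),\quad\text{with equality only if }Q=Q_z\text{ almost everywhere}.
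\end{equation}
If $V(z)>0$, then $Q_z$ is not constant, so $c_z<z$ and $Q_z\le z$. It follows that
\begin{equation}\label{eq:strict}
V(z)<v\quad\text{if such a $Q$ has }\|Q-m\|_p\le v\text{ and }\operatorname{ess\,sup}Q>z.
\end{equation}

By Lemma \ref{lem:bench}(i) and \eqref{eq:min}, if $F\in\M$ and $q_\Lambda^+(F)\ge z$, then $V(z)\le v$. Conversely, let $V(y)\le v$ and $z<y$. Applying \eqref{eq:strict} to $Q=Q_y$ gives $V(z)<v$. Choose $c^\eta$ so that $b_z^\eta\vee c^\eta$ has integral $m$. As $\eta\downarrow0$, the increasing functions $c\mapsto\int_0^1(b_z^\eta\vee c)\dd t$ converge pointwise to a strictly increasing limit, so $c^\eta\to c_z$. By bounded convergence, $\|(b_z^\eta\vee c^\eta)-m\|_p\to V(z)$. For small $\eta$, the function $b_z^\eta\vee c^\eta$ thus agrees almost everywhere with the quantile function of some $F^\eta\in\M$. Lemma \ref{lem:bench}(ii) gives $q_\Lambda^-(F^\eta)\ge z$, and (i) follows.

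This argument also covers left-continuous versions, so (ii) follows from \eqref{eq:reflect}.

For (iii), suppose that $F\in\M$ and $F(x)\le\lambda:=\Lambda(x)$. Use the preceding construction with the constant level $\lambda$ and $z=x$. Since $F^{-1}>x$ on $(\lambda,1)$, \eqref{eq:strict} applies. The resulting $F^\eta\in\M$ satisfies $F^\eta(x)\le(1-\eta)\lambda$, so $F_\M^-(x)<\Lambda(x)$. Hence $\tq_\Lambda^+(F)\le\tq_\Lambda^-(F_\M^-)$. The reverse inequality for the supremum follows from $\tq_\Lambda^-(F_\M^-)=\sup_F\tq_\Lambda^-(F)$.
\end{proof}

\begin{example}
Take the data of Table 1 in \cite{HL26}: $p=2$, $m=v=1$ and $\Lambda=0.8\,\id_{(-\infty,2)}+0.95\,\id_{[2,\infty)}$. For $z>2$, the function $Q_z$ takes the values $c_z$, $2$ and $z$ with weights $0.8$, $0.15$ and $0.05$. With $u=z-1$, we find $c_z=1-(3+u)/16$, and $V(z)=1$ becomes $17u^2+6u=263$. Thus
$$\sup_{F\in\M}q_\Lambda^\pm(F)=\frac{14+8\sqrt{70}}{17}\approx4.76,\qquad\text{while}\qquad q_\Lambda^\pm(F_\M^-)=1+\sqrt{19}\approx5.36.$$
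The lowest atom of the same three-point distribution gives $\inf_F\tq_\Lambda^\pm(F)\approx0.58$, while $\tq_\Lambda^\pm(F_\M^+)=0.5$.
\end{example}

\subsection{Probability constraints via Wasserstein distance}

Let $p\ge1$ and $\varepsilon>0$, and let $G$ have a finite $p$-th moment. The Wasserstein ball around $G$ is $\M_p(G,\varepsilon)=\{F:\|F^{-1}-G^{-1}\|_p\le\varepsilon\}$. Let $G_z$ and $\tilde G_z$ be the distributions whose quantile functions agree almost everywhere with $G^{-1}\vee b_z$ and $G^{-1}\wedge\tilde b_z$. Their distances from $G$ are
$$W(z)=\|(b_z-G^{-1})_+\|_p,\qquad\tilde W(z)=\|(G^{-1}-\tilde b_z)_+\|_p.$$

\begin{theorem}\label{th:wass}
Let $\M=\M_p(G,\varepsilon)$. Then
\begin{enumerate}
\item[(i)] $\sup_{F\in\M}q^\pm_\Lambda(F)=\sup\{z:W(z)<\varepsilon\}\vee\sup\{q_\Lambda^\pm(G_z):W(z)=\varepsilon\}$;
\item[(ii)] $\inf_{F\in\M}\tq^\pm_\Lambda(F)=\inf\{z:\tilde W(z)<\varepsilon\}\wedge\inf\{\tq_\Lambda^\pm(\tilde G_z):\tilde W(z)=\varepsilon\}$;
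\item[(iii)] $\sup_{F\in\M}\tq_\Lambda^+(F)=\tq_\Lambda^-(F_\M^-)$.
\end{enumerate}
The second terms in (i) and (ii) can be omitted for all but countably many $\varepsilon$.
\end{theorem}
\begin{proof}
If $W(z)<\varepsilon$, then $\|(b_z^\eta-G^{-1})_+\|_p<\varepsilon$ for small $\eta$, by dominated convergence. Thus $G^{-1}\vee b_z^\eta$ defines a distribution $F^\eta\in\M$, and $q_\Lambda^-(F^\eta)\ge z$ by Lemma \ref{lem:bench}(ii). If $W(z)=\varepsilon$, then $G_z\in\M$. This proves ``$\ge$'' in (i).

Let $z_0=\sup\{z:W(z)<\varepsilon\}$, and suppose that $F\in\M$ has $q_\Lambda^\pm(F)>z_0$. For every $z$ strictly between these two numbers, Lemma \ref{lem:bench}(i) gives $F^{-1}\ge b_z$. Hence
$$\varepsilon\ge\|F^{-1}-G^{-1}\|_p\ge W(z)\ge\varepsilon.$$
Equality forces $F=G_z$, which proves (i). It also shows that the second term matters only if $W=\varepsilon$ on an interval, and this can happen for only countably many $\varepsilon$. The argument covers left-continuous versions, so \eqref{eq:reflect} gives (ii).

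For (iii), let $F\in\M$ and $F(x)\le\lambda:=\Lambda(x)$. Use the constant level $\lambda$ and $z=x$. Since $F^{-1}>x$ on $(\lambda,1)$, either $W(x)=0$ or $W(x)<\|F^{-1}-G^{-1}\|_p$. In both cases $W(x)<\varepsilon$, and $F^\eta(x)\le(1-\eta)\lambda$. We conclude as in Theorem \ref{th:moment}(iii).
\end{proof}

Together with Theorem 3 of \cite{HL26}, this determines all eight values. For $p=1$ and increasing $\Lambda$, the function $W$ is the area $W(z)=\int_{-\infty}^z(G(x)-\Lambda(x))_+\dd x$.

\subsection{Marginal constraints in risk aggregation}

Let $\mathcal D_n$ be the set of distributions of $X_1+\dots+X_n$ with $X_i\sim F_i$. No closed formula for general marginals is known even for constant $\Lambda$, so we first give a two-sided estimate. Suppose that the $F_i$ have finite means. Let $U$ be uniform on $(0,1)$, and let $\Gamma=\sum_iF_i^{-1}(U)$ be the comonotonic sum. Define
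\begin{align*}
z^*&=\sup\big\{z:\E(b_z(U)-x)_+\le\E(\Gamma-x)_+\text{ for all }x\in\R\big\},\\
\Delta&=\frac1{1-\beta}\inf_{d\ge0}\Big\{(1-\alpha)d+\sum_{i=1}^n\E\big(F_i^{-1}(U)-F_i^{-1}(\alpha)-d\big)_+\Big\}.
\end{align*}
The set defining $z^*$ is a half-line. It contains $\sum_iF_i^{-1}(\alpha)$, and it is bounded above by $\E\Gamma_+/(1-\beta)$.

\begin{theorem}\label{th:agg}
If $F_1,\dots,F_n$ have finite means, then
$$z^*-\Delta\le\sup_{F\in\mathcal D_n}q_\Lambda^-(F)\le\sup_{F\in\mathcal D_n}q_\Lambda^+(F)\le z^*.$$
\end{theorem}
\begin{proof}
Every sum with the given marginals is smaller than $\Gamma$ in convex order. With Lemma \ref{lem:bench}(i), this gives the upper bound.

For the lower bound, fix $d\ge0$. The expression in braces is left-continuous in $\alpha$, so we may assume that $\alpha<\inf\Lambda$. Put
$$c_i=F_i^{-1}(\alpha),\quad c=\sum_ic_i,\quad Z_i=F_i^{-1}(U)\wedge(c_i+d),\quad Z=\sum_iZ_i,\quad\tau=\E(\Gamma-Z).$$
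Given $z<z^*-((1-\alpha)d+\tau)/(1-\beta)$, we shall find $F\in\mathcal D_n$ with $q_\Lambda^-(F)\ge z$. The distribution of $\Gamma$ works if $z\le c$, so let $z>c$. Choose $y<z^*$ and $\theta>0$ with $(1-\beta)(y-z)=(1-\alpha)(d+\theta)+\tau$.

Let $\E_\alpha$ denote expectation conditional on $\{U>\alpha\}$. For $x\in[c,z]$, we have
\begin{align*}
\E(b_z(U)-x)_++(1-\beta)(y-z)&\le\E(b_y(U)-x)_+\\
&\le\E(\Gamma-x)_+\le(1-\alpha)\E_\alpha(Z-x)_++\tau.
\end{align*}
The first step uses $b_y-b_z=y-z$ on $(\beta,1)$, and the last uses $\Gamma\le c$ on $\{U\le\alpha\}$. Thus
\begin{equation}\label{eq:slack}
\E_\alpha(b_z(U)-x)_++d+\theta\le\E_\alpha(Z-x)_+,\qquad x\in[c,z].
\end{equation}

Take $\eta$ small, with $b_z^\eta=-\infty$ on $(0,\alpha]$, and round $(b_z^\eta(U)+d)\vee c$ upwards to a fine grid. By bounded convergence, we obtain a random variable $Y$ with finitely many values such that
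$$(b_z^\eta(U)+d)\vee c\le Y\le z+d+\theta,\qquad\E_\alpha\big[Y-((b_z(U)+d)\vee c)\big]\le\theta.$$
We claim that $\E_\alpha(Y-x)_+\le\E_\alpha(Z-x)_+$ for all $x$. For $x\in[c,z]$, this follows from \eqref{eq:slack}. For $x<c$, it follows from the case $x=c$, since $Y,Z\ge c$ on $\{U>\alpha\}$. For $x>z$, \eqref{eq:slack} at $z$ gives $\E_\alpha(Z-x)_+\ge(z+d+\theta-x)_+$, which proves the claim.

Work now with the laws conditional on $\{U>\alpha\}$. By the theorem of \cite{S65} on the increasing convex order, $Y$ and $(Z_1,\dots,Z_n)$ can be coupled so that $\E[Z\mid Y]\ge Y$. Given each value of $Y$, recouple the $Z_i$, keeping their conditional laws, so that each is countermonotonic with the sum of its predecessors. This step follows the idea used for bounded marginals in \cite{EWW15}. If two countermonotonic variables have ranges of diameter at most $d$, then so does their sum, because their increments have opposite signs. Since $Z_i\in[c_i,c_i+d]$, the new sum is within $d$ of its conditional mean. It is therefore at least $Y-d$.

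Finally, undo the truncation at $c_i+d$, which only increases the sum. Mix the resulting vector, with weight $1-\alpha$, with the law of $(F_i^{-1}(U))_i$ given $\{U\le\alpha\}$. The marginals are now $F_1,\dots,F_n$, and the sum stochastically dominates $b_z^\eta(U)$. Its distribution $F$ satisfies $F^{-1}\ge b_z^\eta$ almost everywhere, and Lemma \ref{lem:bench}(ii) applies.
\end{proof}

For fixed $\alpha$ and $\beta$, the error $\Delta$ is bounded in $n$ if the risks are uniformly bounded. It is $o(n)$ for identical integrable marginals, as the choice $d=\sqrt n$ shows. In contrast, the error in \eqref{eq:HL} can be of order $n$.

\begin{example}
Let all $F_i$ be uniform on $[0,1]$, with $n\ge2$. Let $\Lambda$ equal $0.8$ below $0.89n$ and $0.95$ from there on. Here $F_{\mathcal D_n}^-(x)=2x/n-1$ on $[n/2,n]$, so $q_\Lambda^\pm(F_{\mathcal D_n}^-)=0.975n$. The condition defining $z^*$ is equivalent to $\int_s^1b_z(t)\dd t\le n(1-s^2)/2$ for $s\in[0.8,1]$. It binds at $s=0.8$ and gives $z^*=0.93n$. Taking $d=0.2$, we get $\Delta\le0.8$. Both worst-case values therefore lie in $[0.93n-0.8,\,0.93n]$.
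\end{example}

There is an exact criterion on any left half-line where $\Lambda$ is convex. This includes a function $\Lambda$ that is first constant and then rises linearly, up to the end of its linear part. Finite means are not needed.

\begin{proposition}\label{prop:exact}
Suppose that $\Lambda$ is convex on $(-\infty,z)$, and let $a=\Lambda(-\infty)$. Suppose that each $F_i$ has a decreasing density beyond its $a$-quantile. Then $q_\Lambda^+(F)\ge z$ for some $F\in\mathcal D_n$ if and only if
$$\sum_{i=1}^n\int_{1-\gamma_i-\gamma_0}^{1-\gamma_i}F_i^{-1}(t)\dd t\ge\int_{a+\gamma_{n+1}}^{a+\gamma_{n+1}+\gamma_0}b_z(t)\dd t$$
for all $\gamma_0>0$ and $\gamma_1,\dots,\gamma_{n+1}\ge0$ with $\sum_{i=0}^{n+1}\gamma_i=1-a$.
\end{proposition}
\begin{proof}
Being bounded and convex, $\Lambda$ is increasing and continuous on $(-\infty,z)$. Hence $b_z(t)>x$ whenever $x<z$ and $t>\Lambda(x)$. With Lemma \ref{lem:bench}(i), this shows that $q_\Lambda^+(F)\ge z$ if and only if $F^{-1}\ge b_z$ almost everywhere.

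Let $U_a$ be uniform on $(a,1)$. Such an $F\in\mathcal D_n$ exists if and only if the $n+1$ laws of
$$F_1^{-1}(U_a),\ \dots,\ F_n^{-1}(U_a),\ -b_z(U_a)$$
have a coupling with a nonnegative sum. For sufficiency, mix with the lower parts of the marginals, as at the end of the previous proof. For necessity, write $\sum_iX_i=F^{-1}(U)$ with $U$ uniform, and condition on $\{U>a\}$. Each $X_i$ is then stochastically smaller than $F_i^{-1}(U_a)$, and can be increased to have that law.

We use Theorem 2 and Proposition 3 of \cite{BLLW20}. They state that the largest essential infimum of a sum with marginals $G_1,\dots,G_k$ is attained, and that for decreasing densities it equals
$$\inf\Big\{\frac1{\gamma_0}\sum_{i=1}^k\int_{1-\gamma_i-\gamma_0}^{1-\gamma_i}G_i^{-1}(t)\dd t:\ \gamma_0>0,\ \gamma_i\ge0,\ \sum_{i=0}^k\gamma_i=1\Big\}.$$
The law of $-b_z(U_a)$ consists of an atom at $-z$ and the decreasing density $\Lambda'(-x)/(1-a)$ on $(-z,\infty)$. Spreading the atom uniformly over $(-z,-z+\eta)$ gives a decreasing density, and changes both sides of the formula by at most $\eta$. The formula thus holds for our $n+1$ laws. Rescaling the $\gamma_i$ by $1-a$ gives the criterion.
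\end{proof}

\section{Conclusion}\label{sec:5}

When $\Lambda$ is not decreasing, the extremal distributions do not in general determine the worst-case first crossing or the best-case last crossing. For compact convex uncertainty sets and right-continuous $\Lambda$, their values at random thresholds do. The ordinary extremal distribution still confines the worst-case first crossing to an interval, whose endpoints we have identified. Under moment and Wasserstein constraints, all eight robust $\Lambda$-quantiles are explicit for every $\Lambda$ bounded away from $0$ and $1$. Under marginal constraints, Theorem \ref{th:main} is exact, but our explicit results are limited to the estimate of Theorem \ref{th:agg} and the criterion of Proposition \ref{prop:exact}. We do not know an explicit exact formula there for general $\Lambda$, even for marginals with decreasing densities.

\end{document}
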